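# Experimental Design for Certifying Latent Variables with Many Children

Claude

*Autonomous unpublished manuscript*

## Abstract

Experimental designs for causal graphs with latent variables usually assume that every latent has two children. We ask how many experiments are needed without this assumption, when the aim is to establish that a set of variables has one hidden cause in common rather than several overlapping ones. Independence tests cannot see the difference, and the published scheme that can intervenes on all $2^n$ subsets of the $n$ observed variables. We show that the answer is essentially $\sqrt n$. A single design of $\lceil\sqrt{2n}\rceil+2$ randomized experiments can refute, for suitable parameters, any graph that omits an edge or a latent of the true graph. Conversely, $\Omega(\sqrt{n/\log n})$ experiments are necessary for variables with a bounded number of values. With fewer, every distribution produced by one common cause of all the variables is reproduced exactly, in every experiment, by a model that has no such cause. Neither result assumes faithfulness.

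## 1 Introduction

When many measurements move together and none appears to influence another, it is tempting to posit a single hidden factor behind all of them. The alternative is a collection of narrower factors, each acting on only some of the measurements. Which explanation holds is a question about the child sets of the latent variables.

Work on experimental design has mostly set this question aside. Without latents, about $\log n$ experiments determine the causal graph [6]. Kocaoglu, Shanmugam and Bareinboim [12] allow latents with exactly two children. For an observable graph of degree $d$, they locate these latents with $\mathcal O(d^2\log n)$ experiments, using independence tests and *do-see* tests, which compare observing a variable with setting it. Later work treats other costs and graph parameters [1, 2] and cyclic graphs [14], again with pairwise confounding. As noted in [2], pairwise independence tests cannot tell one latent with three children from three latents with two.

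Child sets do have empirical content, in the form of inequalities. For example, perfectly correlated variables must have a common ancestor [13, 8]. Evans [7] introduced mDAGs to record the child sets. The closest work to ours is that of Ansanelli, Wolfe and Spekkens [3]. They show that, when every subset of the variables is intervened on, one causal graph can reproduce all the data of another only if it contains all of its edges and latents. To our knowledge, the number of experiments that this conclusion requires has not been studied in the literature.

We determine this number up to a factor $\sqrt{\log n}$ when the variables take a bounded number of values. Our contributions are the following.

- We introduce the *decoy test*, which extends the do-see comparison to a pair of experiments. It gives $\lceil\sqrt{2n}\rceil+2$ experiments the same power to discriminate between graphs as all $2^n$.
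- For every design that includes passive observation, we find exactly how many children perfect correlation can certify for a latent.
- We prove that $\Omega(\sqrt{n/\log n})$ experiments are necessary. The bound holds for every choice of parameters and every test.

### Background

The observed variables $X_j$ are indexed by $V=\{1,\dots,n\}$, $n\ge2$, and take values in $\{0,\dots,q-1\}$, $q\geq 2$. A *model* consists of independent exogenous variables with arbitrary domains, jointly denoted by $u$, and acyclic equations $X_j=f_j(X_{Pa_j},u)$. The function $f_j$ reads only the exogenous parents of $j$. An exogenous variable with two or more children is a *latent*.

A *causal graph* $\mathcal G$ specifies the observable graph and the child set of each latent. The equations of a model *on* $\mathcal G$ may ignore some of their arguments. Logarithms are in base 2.

As in [12], an experiment assigns independent uniform values to a set $S\subseteq V$, and we are given the resulting distribution exactly. We describe the experiment by its *free set* $F=V\setminus S$. Every assignment $s$ to $S$ has positive probability, so the experiment reveals $\Pr(X_F\mid do(s))$ for all $s$. Passive observation is the case $F=V$ and counts as one experiment.

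A *design* $\mathcal F$ is a family of free sets. The *data* of a model are the distributions $\Pr(X_F\mid do(s))$ for $F\in\mathcal F$. The *distance* between two models is the largest total variation distance between corresponding distributions in their data.

We say that $\mathcal G'$ *contains* $\mathcal G$ if every observable edge of $\mathcal G$ is in $\mathcal G'$, and the child set of every latent of $\mathcal G$ lies inside the child set of a latent of $\mathcal G'$. In this case $\mathcal G'$ can imitate every model on $\mathcal G$, so no experiment refutes it. We ask that every other graph be refutable.

**Definition 1.** *A design* resolves *a class of causal graphs if, whenever $\mathcal G$ and $\mathcal G'$ are in the class and $\mathcal G'$ does not contain $\mathcal G$, some model on $\mathcal G$ has data that no model on $\mathcal G'$ has.*

This is the property established in [3] for the design of all subsets. The words "some model" cannot be replaced by "every model", since a latent with many children can behave like several narrower ones.

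### Results and outline of the paper

We allow prior knowledge in the form of an undirected graph $G$ of possible adjacencies. The complete graph represents no knowledge.

**Theorem 1.** *Let $G$ have chromatic number $\chi$ and clique number $\omega$. Let $m^*$ be the smallest size of a design that resolves the causal graphs whose observable edges lie in $G$. Then, for an absolute constant $c>0$,*
$$c\sqrt{\frac{\omega}{q\log (q\omega)}}\;\le\; m^*\;\le\;\lceil\sqrt{2\chi}\,\rceil+2 .$$

Both bounds have the same source: the information about child sets lies in the pairwise intersections of the free sets, and $m$ experiments have about $m^2/2$ of them. Section 2 gives a baseline. Section 3 shows that each intersection can certify one child of a latent. Section 4 shows that, up to a logarithmic factor, nothing does better. Proofs are in the Appendix.

## 2 Certifying a Latent: A simple baseline

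For $C\subseteq V$ with $|C|\ge2$, define the *copy model* $\mathcal W_C$ as follows. It has no observable edges, the variables in $C$ all equal one latent fair bit, and the other variables equal $0$. Perfect correlation is the standard witness for a common cause [13, 8, 7].

Take $C=V$, and perform passive observation together with the $n$ experiments $F=\{j\}$. Consider any model with the same data as $\mathcal W_V$. When left alone, it makes all variables equal to a fair bit $Z$. Hence $f_j(0,u)=0$ whenever $Z=0$. The experiment $F=\{j\}$ shows that $f_j(0,u)=0$ has probability exactly $1/2$, so the two events coincide almost surely. Every variable can therefore compute $Z$ from its own exogenous parents. By Lemma 2 below, this forces a latent common to all of them.

This argument spends one experiment per child. The obstacle to sharing experiments is that, when two variables are free together, the later one may simply copy the earlier one.

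## 3 Certifying Latents from Pairs of Experiments

### 3.1 The Decoy Test

To copy its free parents, a variable has to know which parents are free. Suppose that $j$ is free in two experiments, with disjoint sets of free parents. In each experiment we can set the intervened parents to imitate the free parents of the other. Then $j$ sees one group reporting $0$ and another reporting $1$. It can side with the free group in both experiments only if it has its own access to the hidden bit.

**Definition 2.** *A design* isolates *$j$ from a set $N$ if it has free sets $F,F'$, possibly equal, such that $j\in F\cap F'$ and $F\cap F'\cap N=\emptyset$.*

**Lemma 1.** *[Decoy test] Let the design include $V$, and let $\mathcal M$ be a model at distance at most $\varepsilon$ from $\mathcal W_C$. Let $Z(u)$ indicate that the outcome of $\mathcal M$ without intervention is not all zero. If the design isolates $j\in C$ from $Pa_j\cap C$, then there is a $\{0,1\}$-valued function $g_j$ of the exogenous parents of $j$ with $\Pr(g_j\ne Z)\le3\varepsilon$.*

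The next lemma is a quantitative form of the common ancestor principle. A related decomposition of covariances is used in [11].

**Lemma 2.** *Let $H\subseteq V$ with $|H|\ge2$, and suppose that no latent has all of $H$ among its children. Let $Z$ be a $\{0,1\}$-valued function of $u$. For $j\in H$, let $g_j$ be a $\{0,1\}$-valued function of the exogenous parents of $j$. Then $\operatorname{Var}Z\le\sum_{j\in H}\Pr(g_j\neq Z)$.*

Together these lemmas give refutation with an explicit margin.

**Theorem 2.** *Let the design include $V$, and let $\mathcal G'$ be a causal graph with parent sets $Pa_j$.*

*(a) Suppose that the design isolates every $j\in C$ from $Pa_j\cap C$, and that no latent of $\mathcal G'$ has all of $C$ among its children. Then every model on $\mathcal G'$ is at distance more than $1/(13|C|)$ from $\mathcal W_C$.*

*(b) Suppose that the design isolates $j$ from $\{i\}$, and that $i\notin Pa_j$. Then every model on $\mathcal G'$ is at distance at least $1/2$ from the model in which $X_j=X_i$ and all other equations return $0$.*

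### 3.2 The Designs

Algorithm 1 gives each color class of $G$ its own pair of experiments.

---

**Algorithm 1** PairDesign: given a proper coloring of $G$ with $\chi$ colors, outputs a design.

1. Let $r=\lceil\sqrt{2\chi}\rceil+1$, so that $\binom r2\ge\chi$.
2. Assign a different two-element subset of $\{1,\dots,r\}$ to each color.
3. For $a=1,\dots,r$, let $F_a$ be the set of variables whose color's subset contains $a$.
4. **Return** $\{V,F_1,\dots,F_r\}$.

---

**Theorem 3.** *(a) Algorithm 1 outputs at most $\lceil\sqrt{2\chi}\rceil+2$ experiments, and they resolve the causal graphs whose observable edges lie in $G$.*

*(b) For $w\ge2$, a design of $\mathcal O(w\log n)$ experiments resolves the causal graphs whose latents have at most $w$ children, with no restriction on the observable graph.*

If an observable graph of degree $d$ has already been learned, as in the first stages of [12], then $\chi\le d+1$. Part (a) then uses $\mathcal O(\sqrt d)$ further experiments, whatever the value of $n$. Part (b) shows that the polynomial lower bound in Theorem 1 is due to latents with many children.

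**Remark.** Because Theorem 2 has a margin, the refutation persists when the parameters of the true model are perturbed. Part (a) of that theorem uses at most $4|C|+1$ assignments, and needs the probabilities of two outcomes under each to accuracy $\Theta(1/|C|)$. Polynomially many samples therefore suffice if the experimenter can choose the assigned values. Under uniform randomization these assignments can be exponentially rare.

### 3.3 What Perfect Correlation Certifies

The *width* of a model is the largest number of children of one of its exogenous variables. For the copy model, the decoy test extracts everything that a design can show about the width.

**Theorem 4.** *Let the design $\mathcal F$ include $V$. The smallest width of a model with the same data as $\mathcal W_V$ equals the smallest size of a set that meets every nonempty intersection $F\cap F'$ with $F,F'\in\mathcal F$.*

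In particular, $m$ experiments on the copy model certify at most $m(m+1)/2$ children. For this model, Algorithm 1 is optimal up to an additive constant. A similar condition on pairs of sets governs computation against general adversary structures in cryptography [9].

## 4 Imitating a Latent with Narrower Ones

Theorem 4 leaves open whether a more elaborate distribution could certify a common cause with far fewer experiments. The next theorem rules this out.

**Theorem 5.** *There is an absolute constant $c_0$ with the following property. Let $\mathcal F$ be a design of $m\ge1$ experiments on $k\ge c_0\,q\,m^2\log(qm)$ variables, and let $P$ be any distribution on $\{0,\dots,q-1\}^k$. Then there is a model in which*

- *every observable edge goes from a smaller to a larger index,*
- *no latent has all $k$ variables as children, and*
- *for every $F\in\mathcal F$ and every assignment $s$, the distribution $\Pr(X_F\mid do(s))$ is exactly the marginal of $P$ on $F$.*

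These are the data of a single latent that draws a vector from $P$ and gives each variable its coordinate. The theorem holds for every design, so choosing the experiments adaptively does not help.

### 4.1 Reduction to a Sampling Problem

Put $h=m(m+1)/2$. For a set $\mathcal Y$ of vectors, call $j$ a *branching variable* of $\mathcal Y$ if
$$j=\min\{i\in F\cap F':y_i\ne y_i'\}\quad\text{for some } y,y'\in\mathcal Y\text{ and }F,F'\in\mathcal F.$$
Let $B(\mathcal Y)$ be the set of branching variables. It can only grow when $\mathcal Y$ grows.

**Lemma 3.** *For nonempty $\mathcal Y$, we have $|B(\mathcal Y)|\le h(|\mathcal Y|-1)$.*

Suppose that a variable knows only that the hidden vector lies in $\mathcal Y$. If it is not branching, it can recover its own coordinate from its predecessors without knowing which experiment is running.

**Lemma 4.** *Let $J\subseteq\{2,\dots,k\}$. Let $\Lambda$ and $L_j$, $j\in J$, be independent random variables with finite ranges, and let the vector $Y$ be a function of them. Suppose that*

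*(i) $Y_1$ does not depend on $\Lambda$;*

*(ii) for every $j\in J$, if $\mathcal Y_j$ is the set of values of $Y$ as $L_j$ varies with the other arguments held fixed, then $j\notin B(\mathcal Y_j)$;*

*(iii) $Y$ has distribution $P$.*

*Then a model as in Theorem 5 exists.*

### 4.2 The Sampler

Let $p$ be the distribution of the first coordinate under $P$. A *table* $\sigma$ gives, for each $z$ with $p(z)>0$, a vector $\sigma(z)$ with first coordinate $z$. Let $\mu$ be the distribution on tables that draws each $\sigma(z)$ independently from $P(\cdot\mid X_1=z)$. We consider only tables in the support of $\mu$. For a list of tables, $B(\sigma,\sigma',\dots)$ denotes the branching variables of the set of all their vectors.

A first attempt is to draw $\Lambda=\sigma$ from $\mu$, hide a value $\xi\sim p$ from one variable $j$, and put $Y=\sigma(\xi)$. This fails when $j\in B(\sigma)$. That event can be made rare, but we need to remove it entirely.

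We therefore let larger and larger committees occasionally change the variable from which the value is hidden. A committee's decision can be insensitive to any small set of its members, as in collective coin flipping [4]. When the decision is unclear, we switch to a reserve table that has no branching variable in that committee or in the smaller ones. Finally, we adjust the distribution of the main table to compensate exactly for the use of reserves.

We do not optimize the constants. Fix
$$\gamma=2^{-20},\qquad\delta=2^{-50},\qquad K=2^{408},\qquad \ell_t=2^{t+1}.$$
Let $T$ be the least positive integer with $2^{T-1}>q(T+1)h$, and put $b=q(T+1)h$. Then $T=\mathcal O(\log(qm))$ and $4b<\ell_T\le8b$. By Lemma 3, any $T+1$ tables have at most $b$ branching variables. Let $\mathbf B$ be the set of branching variables of $T+1$ independent tables drawn from $\mu$.

**Lemma 5.** *If $k>(K+18)b$, there are disjoint sets $J_0,\dots,J_T\subseteq\{2,\dots,k\}$ with $|J_0|=1$ and $|J_t|=\ell_t$ for $t\geq1$, with the following property. Writing $J_{\le t}=J_0\cup\dots\cup J_t$, for every $1\le t\le T$,*
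$$\mu\{\sigma:B(\sigma)\cap J_{\le t}=\emptyset\}\ge8\cdot4^{-\ell_t},\qquad \Pr\big(|\mathbf B\cap J_{\le t}|\ge\ell_t/4\big)\le\delta^{2\ell_t}.$$

Let $e_t(\sigma)$ be the probability that $|\mathbf B\cap J_{\le t}|\ge\ell_t/4$, given that a specified one of the $T+1$ tables equals $\sigma$. By symmetry it does not matter which one. Call $\sigma$ *$t$-exceptional* if $e_t(\sigma)>\delta^{\ell_t}$. Markov's inequality gives
$$\mu\{\sigma\text{ is $t$-exceptional}\}\le\delta^{\ell_t}.\tag{1}$$
No table is $T$-exceptional, since $b<\ell_T/4$.

Let $\nu_t$ be $\mu$ conditioned on the event that $B(\sigma)\cap J_{\le t}=\emptyset$ and $\sigma$ is not $t$-exceptional. This event has probability at least $8\cdot 4^{-\ell_t}-\delta^{\ell_t}\ge4^{-\ell_t}$. Hence, pointwise,
$$\nu_t\le4^{\ell_t}\mu.\tag{2}$$
We take $J=J_{\le T}$ and call the members of $J_t$ the *candidates at level $t$*.

---

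**Algorithm 2** Sample: given a distribution $\lambda$ on tables, outputs a vector $Y$. All draws are independent.

1. Draw $\sigma_0\sim\lambda$, and $\sigma_t\sim\nu_t$ for $1\le t\le T$. Put $\Lambda=(\sigma_0,\dots,\sigma_T)$ and $B_t=B(\sigma_0,\dots,\sigma_t)$.
2. For each $j\in J$, draw $\xi_j\sim p$. If $j\in J_t$ with $t\ge1$, let $j$ vote for each candidate at level $t$ independently with probability $\gamma$. Let $L_j$ consist of $\xi_j$ and the votes of $j$.
3. A candidate at level $t\ge1$ is *elected* if it has more than $\ell_t/2$ votes. The *leader* is the elected candidate of highest level, with ties broken by index. If nobody is elected, the leader is the member of $J_0$.
4. For each level $t\ge1$, make the following definitions.
   - The level is *blocked* if $|B_t\cap J_{\le t}|\ge\ell_t/4$.
   - A candidate is *flagged* if it has at least $\ell_t/4$ votes from $J_t\setminus B_t$.
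   - The level is *active* if it is blocked or has a flagged candidate.
   - The level is *decided* if it is not blocked, all of $J_t\setminus B_t$ vote for $a_t=\min(J_t\setminus B_t)$, and no other candidate at the level is flagged.
5. Let $\tau$ be the highest active level, or $0$ if there is none. Put $\rho=0$ if $\tau=0$ or level $\tau$ is decided. Otherwise put $\rho=\tau$.
6. **Return** $Y=\sigma_\rho(\xi_{\text{leader}})$.

---

**Lemma 6.** *For every $\lambda$, Algorithm 2 satisfies conditions (i) and (ii) of Lemma 4.*

**Lemma 7.** *For some $\lambda$, the output of Algorithm 2 has distribution exactly $P$.*

Since $b=\mathcal O(qm^2\log(qm))$, Lemmas 4–7 prove Theorem 5.

**Remark.** The imitating model uses edges that produce no dependence on the intervened values, so it is unfaithful. Theorem 5 concerns what the data alone can establish, as does [3]. It gives no lower bound for a learner who first fixes the observable graph by assuming faithfulness.

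## 5 Conclusions

Once latents may have any number of children, the number of experiments needed to certify them rises from logarithmic to about $\sqrt n$. For a fixed number of values per variable, it lies between $\Omega(\sqrt{n/\log n})$ and $\sqrt{2n}+3$. For the copy model, the upper bound is sharp up to an additive constant.

We have not removed the factor $\sqrt{\log n}$ or the dependence on $q$ from the general lower bound. We also leave open whether fewer experiments meet the weaker requirement that distinct mDAGs have distinct sets of possible data.

## Appendix

### Proof of Lemma 1

Fix a topological order of $\mathcal M$, and let $F,F'$ be the isolating free sets. Name them so that the first member $i_0$ of $F\cap C$ is no later than the first member of $F'\cap C$. Let $y$ be the indicator vector of $F'\cap C$. Let $g_j$ indicate that $f_j(y_{Pa_j},u)=1$.

Passive observation gives $|\Pr(Z=1)-\frac12|\le\varepsilon$. Also, $Z=0$ implies $f_i(0,u)=0$ for every $i$.

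*First run.* Perform experiment $F'$ with all intervened variables set to $0$. With probability at least $\frac12-\varepsilon$, the whole outcome is $y$. On this event $g_j=1$. On the same event $Z=1$, since $Z=0$ would produce the all-zero outcome. Hence
$$\Pr(Z=1,\,g_j=0)\le(\tfrac12+\varepsilon)-(\tfrac12-\varepsilon)=2\varepsilon.$$

*Second run.* Perform experiment $F$ with each intervened variable $i$ set to $y_i$. Outside an event of probability at most $\varepsilon$, the vector $X_F$ is either zero or the indicator of $F\cap C$. Suppose that we are outside this event and that $Z=0$.

The variables that were set to $1$ lie in $(F'\cap C)\setminus F$, so they all come after $i_0$. Hence $X_{i_0}=0$, and therefore $X_F=0$. A free parent $i$ of $j$ is not in $F'\cap C$, by isolation, so $X_i=0=y_i$. An intervened parent $i$ equals $y_i$ by construction. Thus $f_j(y_{Pa_j},u)=X_j=0$.

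This proves $\Pr(Z=0,\,g_j=1)\le\varepsilon$. Adding the two bounds gives the lemma. □

### Proof of Lemma 2

Every exogenous variable misses some member of $H$. Assign it to one such member, and let $u^{(j)}$ be the group assigned to $j$. The groups are independent, so the Efron–Stein inequality [5, Theorem 3.1] states that
$$\operatorname{Var}Z\le\sum_{j\in H}\mathbb E\Big[\big(Z-\mathbb E[Z\mid u^{(i)},\,i\ne j]\big)^2\Big].$$
The function $g_j$ does not depend on $u^{(j)}$, and conditional expectation minimizes squared error. So the $j$-th term is at most $\mathbb E(Z-g_j)^2=\Pr(g_j\ne Z)$. □

### Proof of Theorem 2

(a) Suppose that a model on $\mathcal G'$ is within $\varepsilon=1/(13|C|)$ of $\mathcal W_C$. Lemmas 1 and 2 give
$$\tfrac14-\varepsilon^2\le\operatorname{Var}Z\le3\varepsilon|C|=\tfrac3{13}.$$
This is false, because $\varepsilon\le1/26$.

(b) Some free set contains $j$ and omits $i$. Suppose that a model on $\mathcal G'$ is at distance less than $1/2$.

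First set all intervened variables to $0$. With probability more than $1/2$ the outcome is all zero, and then $f_j(0,u)=0$.

Now set $X_i=1$ and the other intervened variables to $0$. With probability more than $1/2$, we get $X_j=1$ and every variable other than $X_i,X_j$ is zero. Since $i\notin Pa_j$, this means $f_j(0,u)=1$. Two disjoint events cannot both have probability more than $1/2$. □

### Proof of Theorem 3

Suppose that $\mathcal G'$ does not contain $\mathcal G$. Either some latent of $\mathcal G$ has a child set $C$ that no latent of $\mathcal G'$ covers, or some edge $i\to j$ of $\mathcal G$ is missing from $\mathcal G'$. The corresponding witness in Theorem 2 is a model on $\mathcal G$. It remains to check isolation.

(a) If the color of $j$ has subset $\{a,a'\}$, then $F_a\cap F_{a'}$ is the color class of $j$. So the design isolates $j$ from all its neighbors in $G$. These include its parents in both $\mathcal G$ and $\mathcal G'$.

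(b) It suffices to isolate each $j$ from every set $N\not\ni j$ with $|N|<w$. We turn a code into a set system, as in [10].

Give each variable a uniformly random word of length $a=\lceil2\sqrt w\log n\rceil$ over $Q=\lceil2e\sqrt w\rceil$ letters. By the Chernoff bound, two words agree in at least $a/\sqrt w$ positions with probability at most $(e\sqrt w/Q)^{a/\sqrt w}\le n^{-2}$. Fix a choice of words in which no two do so.

For each position and letter, take as a free set the variables with that letter in that position. Together with $V$, this gives at most $aQ+1=\mathcal O(w\log n)$ experiments.

Each variable $j$ lies in one free set per position, so there are $a^2$ ordered pairs of such sets. Any other variable lies in both members of fewer than $a^2/w$ of these pairs. Hence the intersection of some pair avoids $N$. □

### Proof of Theorem 4

Take a model with the same data as $\mathcal W_V$, and fix a topological order. Let $H$ consist of the first members of the nonempty sets $F\cap F'$. Then $H$ meets all these sets, and the design isolates each $j\in H$ from $Pa_j$.

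Lemma 1 with $\varepsilon=0$ gives $g_j=Z$ almost surely for every $j\in H$, and $\operatorname{Var}Z=1/4$. If $|H|\ge2$, Lemma 2 yields a latent with all of $H$ among its children. The width is therefore at least $|H|$. This also holds trivially when $|H|=1$.

Conversely, let $H$ meet every nonempty $F\cap F'$. Let the variables in $H$ equal one exogenous fair bit $Z$. Each $j\notin H$ has parent set $H$. It looks for a free set $F'\ni j$ such that the values on $F'\cap H$ are all equal, and outputs that common value. If there is no such set, it outputs $0$.

In an experiment $F\ni j$, the set $F$ itself qualifies. Any qualifying $F'$ shares a member of $H$ with $F$, and that member equals $Z$. So $X_j=Z$, and the data are those of $\mathcal W_V$. □

### Proof of Lemma 3

There are at most $h$ intersections $I=F\cap F'$. Fix one, and partition $\mathcal Y$ by the values on longer and longer initial segments of $I$. Each branching variable that arises from $I$ makes this partition strictly finer. This can happen at most $|\mathcal Y|-1$ times. □

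### Proof of Lemma 4

Make $\Lambda$ a parent of every variable except $1$. Make $L_j$ a parent of every variable except $j$. Include all edges from smaller to larger indices. No latent then has all $k$ variables as children.

Variable $1$ outputs $Y_1$, which it can compute by (i). A variable $j\notin J\cup\{1\}$ sees all the latents and outputs $Y_j$.

A variable $j\in J$ can compute the set $\mathcal Y_j$. It searches for $y\in\mathcal Y_j$ and $F'\in\mathcal F$ such that $j\in F'$ and $y_i=X_i$ for all $i\in F'$ with $i<j$. It outputs $y_j$ for the first pair found, and $0$ if there is none.

Fix an experiment $F$ and any assignment. We show by induction on $j$ that $X_j=Y_j$ for all $j\in F$. Only the case $j\in J$ needs an argument.

By the induction hypothesis the pair $(Y,F)$ qualifies, so the search finds some pair $(y,F')$. The vectors $y$ and $Y$ agree on all members of $F\cap F'$ below $j$. If $y_j\neq Y_j$, then $j\in B(\mathcal Y_j)$, contrary to (ii). Hence $X_F=Y_F$, and (iii) completes the proof. □

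### Proof of Lemma 5

We choose variables from $\{2,\dots,k\}$ one at a time, so that the set $I$ chosen so far satisfies
$$\mu\{B(\sigma)\cap I=\emptyset\}\ge2^{-|I|},\qquad \mathbb E\,K^{|\mathbf B\cap I|}\le2^{|I|}.\tag{3}$$
Both inequalities hold for $I=\emptyset$.

Under $\mu$ conditioned on $B(\sigma)\cap I=\emptyset$, at most $2b$ variables lie in $B(\sigma)$ with probability more than $1/2$. Under the distribution of $\mathbf B$ reweighted in proportion to $K^{|\mathbf B\cap I|}$, at most $Kb$ variables lie in $\mathbf B$ with probability more than $1/K$.

As long as $|I|<16b$, some unchosen variable belongs to neither group. Adding it multiplies the first quantity in (3) by at least $1/2$. It multiplies the second by at most $1+(K-1)/K\le2$. So (3) is preserved.

We need $2\ell_T-3<16b$ variables in all. Split them into $J_0,\dots,J_T$ in the order chosen. Then $|J_{\le t}|=2\ell_t-3$, and the first claim follows from (3). By Markov's inequality, the probability in the second claim is at most $4^{\ell_t}K^{-\ell_t/4}=\delta^{2\ell_t}$. □

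### Proof of Lemma 6

The leader depends only on the votes, and $Y_1=\xi_{\text{leader}}$. This gives (i).

At a level $t$ that is not blocked, fewer than $\ell_t/4$ voters lie in $B_t$. So every elected candidate at that level is flagged. We use two consequences of this, and one consequence of the definition of $\nu_t$.

- **(A)** An inactive level elects nobody.
- **(B)** A decided level $t$ is active and elects only $a_t$. Hence, if $\tau\geq1$ and $\rho=0$, the leader is $a_\tau$.
- **(C)** For $t\ge1$, the set $B(\sigma_t)$ is disjoint from $J_{\le t}$.

Fix $j\in J_t$, and let $L_j$ vary with everything else held fixed. If $Y$ is constant, then $B(\mathcal Y_j)=\emptyset$ and there is nothing to prove. The status of levels other than $t$ does not depend on $L_j$.

*Case 1: some level above $t$ is active.* Then $\tau>t$, and both $\tau$ and $\rho$ are constant. If $\rho=\tau$, then $\mathcal Y_j$ consists of vectors of $\sigma_\tau$, and (C) gives $j\notin B(\mathcal Y_j)$. If $\rho=0$, the leader is $a_\tau\ne j$ by (B), so $Y$ is constant.

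*Case 2: $t=0$ and no level is active.* Then $\rho=0$. Level $1$ is not blocked and $\ell_1/4=1$, so $j\notin B_1$. Since $B(\mathcal Y_j)\subseteq B(\sigma_0)\subseteq B_1$, we are done.

*Case 3: $t\ge1$ and no level above $t$ is active.* Then $\rho\le t$ throughout, so $B(\mathcal Y_j)\subseteq B_t$. We may therefore assume $j\in B_t$. The votes of $j$ then play no part in step 4, so $\tau$ and $\rho$ are constant. There are three possibilities.

- If $\rho=t$, then (C) applies as in Case 1.
- If $\tau=t$ and $\rho=0$, the leader is $a_t$ by (B). It differs from $j$ because $a_t\notin B_t$. So $Y$ is constant.
- If $\tau<t$, then by (A) no level from $t$ upward elects anyone. The leader is determined by the lower levels and belongs to one of them. So $Y$ is constant.

This proves (ii). □

### Proof of Lemma 7

The values $\xi_j$ are independent of $\Lambda$ and of the votes. So $\xi_{\text{leader}}$ has distribution $p$ and is independent of $\sigma_\rho$. It therefore suffices to choose $\lambda$ so that $\sigma_\rho$ has distribution $\mu$. Define
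$$\alpha(\sigma)=\Pr(\rho=0\mid\sigma_0=\sigma),\qquad \Phi_\lambda(\sigma)=\Pr(\rho\ne0,\ \sigma_\rho=\sigma).$$
The function $\alpha$ does not depend on $\lambda$, and $\Phi_\lambda$ is linear in $\lambda$. We must solve $\alpha\lambda+\Phi_\lambda=\mu$.

We will use two estimates. For any value of $\Lambda$,
$$\Pr(\text{level $t$ has a flagged candidate}\mid\Lambda)\le\ell_t\,2^{\ell_t}\gamma^{\ell_t/4}\le8^{-\ell_t}.\tag{4}$$
Since $\ell_1+\dots+\ell_t\le2\ell_t$, inequality (2) gives
$$\nu_1\otimes\dots\otimes\nu_t\le16^{\ell_t}\mu^{\otimes t}.\tag{5}$$

**Step 1: a lower bound on $\alpha$.** Let the *rank* of $\sigma$ be the least $r\ge1$ such that $\sigma$ is not $t$-exceptional for any $r\le t\le T$. The rank is at most $T$.

Condition on $\sigma_0=\sigma$, of rank $r$. By (5), a level $t\ge r$ is blocked with probability at most $16^{\ell_t}e_t(\sigma)\le(16\delta)^{\ell_t}$. So with probability at least $3/4$, none of these levels is blocked.

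Fix such a value of $\Lambda$. All of $J_r\setminus B_r$ vote for $a_r$ with probability at least $\gamma^{\ell_r}$. Independently, by (4), with probability at least $3/4$ no other candidate at level $r$ or above is flagged. When both events occur, $\tau=r$ and level $r$ is decided, so $\rho=0$. Hence
$$\alpha(\sigma)\ge\tfrac12\gamma^{\ell_r}.\tag{6}$$

**Step 2: an upper bound on $\Phi_\lambda$.** Let $\mathcal D$ be the set of distributions $\lambda$ with $\alpha\lambda\le2\mu$ pointwise. It is compact and convex, and it contains $\mu$. Fix $\lambda\in\mathcal D$. By (6), $\lambda\le4\gamma^{-\ell_r}\mu$ on tables of rank $r$.

Fix $t$ and a table $\sigma$ in the support of $\nu_t$, so that $e_t(\sigma)\le\delta^{\ell_t}$. We bound the probability that level $t$ is blocked, given $\sigma_t=\sigma$, by splitting on the rank of $\sigma_0$.

- On the event that $\sigma_0$ has rank at most $t$, the distribution of $(\sigma_0,\dots,\sigma_{t-1})$ is at most $4\gamma^{-\ell_t}16^{\ell_t}\mu^{\otimes t}$. This part contributes at most $4(16\delta/\gamma)^{\ell_t}=4\cdot2^{-26\ell_t}$.
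- A table of rank $r>t$ is $(r-1)$-exceptional. By (1), such tables have total $\lambda$-probability at most
$$\sum_{r>t}4\gamma^{-\ell_r}\delta^{\ell_{r-1}}=\sum_{r>t}4(\delta/\gamma^2)^{\ell_{r-1}}\le8\cdot2^{-10\ell_t}.$$

The two contributions sum to at most $8^{-\ell_t}$. The event $\rho=t$ requires level $t$ to be active, so (4) gives $\Pr(\rho=t\mid\sigma_t=\sigma)\le2\cdot8^{-\ell_t}$. With (2), we conclude that for every table $\sigma$,
$$\Phi_\lambda(\sigma)\le\sum_{t=1}^T2\cdot 8^{-\ell_t}\,\nu_t(\sigma)\le2\mu(\sigma)\sum_{t\ge1}2^{-\ell_t}\le\tfrac14\mu(\sigma).\tag{7}$$

**Step 3: a fixed point.** For $\lambda\in\mathcal D$, put
$$\Gamma(\lambda)=\frac{\mu-\Phi_\lambda}{N_\lambda\,\alpha},\qquad N_\lambda=\sum_\sigma\frac{\mu(\sigma)-\Phi_\lambda(\sigma)}{\alpha(\sigma)}.$$
By (7) and $0<\alpha\le1$, we have $N_\lambda\ge3/4$, and $\Gamma(\lambda)$ is a distribution with $\alpha\,\Gamma(\lambda)\le\frac43\mu$. So $\Gamma$ maps $\mathcal D$ continuously into itself. Brouwer's fixed point theorem gives $\lambda\in\mathcal D$ with
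$$N_\lambda\,\alpha\lambda=\mu-\Phi_\lambda.$$
Summing over all tables yields $N_\lambda\Pr(\rho=0)=1-\Pr(\rho\ne0)=\Pr(\rho=0)$. This probability is positive by (6), so $N_\lambda=1$. Hence $\alpha\lambda+\Phi_\lambda=\mu$. □

### Proof of Theorem 1

The upper bound is Theorem 3(a).

For the lower bound, take a resolving design of size $m$. Since $n\geq 2$, we have $m\ge1$. Let $C$ be a largest clique of $G$, and suppose that $\omega\ge c_0qm^2\log(qm)$.

Let $\mathcal G$ have no observable edges and one latent, with child set $C$. Let $\mathcal G'$ have a complete acyclic graph on $C$ and, for each $j\in C$, a latent with child set $C\setminus\{j\}$. Both graphs are in the class, and $\mathcal G'$ does not contain $\mathcal G$.

In any model on $\mathcal G$, the variables in $C$ have some joint distribution $P$. The other variables are independent of them and of one another, and no intervention affects a free variable.

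Apply Theorem 5 to $P$ and the free sets $F\cap C$, and keep the equations outside $C$ unchanged. This gives a model on $\mathcal G'$ with the same data, which contradicts Definition 1.

Hence $\omega<c_0qm^2\log(qm)$. Either $m\ge\omega$, or $\log(qm)\le\log(q\omega)$. In both cases the stated bound follows. □
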